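\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dW}{d^{(n)}_{1}}
\newcommand{\dP}{d^{(n)}_{\mathrm P}}
\newcommand{\proofend}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large On the exact rate of Brownian approximation\\[1mm]
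for aggregated multitype Galton--Watson\\[1mm]
branching processes with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We add up $N$ independent copies of a stationary subcritical multitype Galton--Watson process with immigration over $n$ generations, and ask how far the normalized partial sum process is, in the uniform norm, from its Brownian limit, assumed nondegenerate. Under exponential moment conditions, the Wasserstein and L\'evy--Prokhorov distances both have the exact order $\sqrt{(\log n)/n}+(\log n)/\sqrt{nN}$, uniformly in $N$. When $N/\log n\to\infty$, we determine their leading constants by variational formulas in the covariances. Third moments suffice for these two constants when $N\ge n^2$ and $N\ge n^3$, respectively. We evaluate the constants for single-type processes with offspring mean at most $1/2$. The main step is an asymptotically optimal coupling of the partial sums of a Gaussian autoregression with Brownian motion.
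\end{abstract}

\section{Introduction}

Limit theorems for joint temporal and contemporaneous aggregation have two large parameters, the number $N$ of independent copies and the number $n$ of time steps. For random-coefficient autoregressions the limit depends on their relative growth, see Pilipauskait\.e and Surgailis \cite{PS}. For stationary subcritical multitype Galton--Watson processes with immigration it does not. Barczy, Ned\'enyi and Pap \cite[Theorem 2.7]{BNP} proved, under third moment conditions, that the same Brownian motion appears however $N$ and $n$ tend to infinity. Weak limits for heavy-tailed and randomized models were obtained later in \cite{BNP2,BNP3}.

Here we ask how the \emph{accuracy} of this approximation depends on $N$ and $n$. In the example proposed in \cite{BNP}, each copy counts the migrants in one camp, and the aggregate is the cumulative usage of all camps. Pooling more camps makes the usage more nearly Gaussian, but does not change its covariances. How many camps are worth pooling, and exactly what error remains?

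Suppose that the offspring and immigration laws have exponential moments and that the limit is nondegenerate. We show that the order of the error improves until $N$ is comparable with $\log n$, and no further. For $N/\log n\to\infty$, the Wasserstein and L\'evy--Prokhorov distances in the uniform norm are asymptotic to
\[
 \sqrt2\,c\,\sqrt{\frac{\log n}{n}}
 \qquad\text{and}\qquad
 \max\{c_0,\sqrt3\,c\}\sqrt{\frac{\log n}{n}},
\]
respectively. The constants $c$ and $c_0$, defined in \eqref{constants}, measure how much the standard deviation of a linear functional can differ from its Brownian value. We do not determine the leading constants when $N=O(\log n)$.

For a single sequence, strong approximations with logarithmic error go back to Koml\'os, Major and Tusn\'ady \cite{KMT}. They were extended to vectors by Zaitsev \cite{Z1}, to bounded functionals of Markov chains by Merlev\`ede and Rio \cite{MR}, and to multivariate cumulative processes by Bashtova and Shashkin \cite{BS}. The work closest to ours is that of Lototsky \cite{Lot}, who gave upper and lower Wasserstein bounds of order $\sqrt{(\log n)/n}$ in the functional central limit theorem with Gauss--Markov input. These results identify orders of magnitude. As far as we know, the leading constants are new even for Gaussian input.

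Our lower bounds compare extreme increments, an idea of B\'artfai \cite{Bar} and of Erd\H os and R\'enyi \cite{ER}. The main work is to construct a coupling that attains them. We first couple two finite-dimensional Gaussian laws with an error governed by the Hausdorff distance of their ellipsoids. A related comparison of level sets of rate functions appears in Yu's study \cite{Yu} of Strassen's transport problem for product measures. We then join such couplings by overlapping cosine windows, like those in the local bases of Coifman and Meyer \cite{CM}.

Section \ref{MAIN} contains the main results, Theorems \ref{order} and \ref{exact}, and the Gaussian result behind them, Theorem \ref{gauss}. Section \ref{SPECIAL} treats single-type and generalized integer-valued autoregressive (GINAR) processes. The proofs are collected in Section \ref{PROOFS}.

\section{Brownian approximation of aggregated multitype Galton--Watson processes with immigration}\label{MAIN}

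We write $\NN=\{1,2,\ldots\}$, $\ZZ_+=\NN\cup\{0\}$ and $\RR_+=[0,\infty)$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the $L^r(\RR)$ norm by $\|\cdot\|_r$, and the standard deviation by $\sd$. Constants $C$ depend only on the model. Constants $K$ may also depend on auxiliary parameters, but never on $N$, $n$ or $x$. Both may change from line to line.

Consider the $p$-type Galton--Watson process with immigration
\[
 X_k=\sum_{i=1}^p\sum_{\ell=1}^{X_{k-1,i}}\xi^{(i)}_{k,\ell}+\vare_k ,
\]
where the $\ZZ_+^p$-valued vectors $\xi^{(i)}_{k,\ell}$ and $\vare_k$ are independent copies of $\xi^{(i)}$ and $\vare$. Let $M$ be the matrix with columns $\EE\xi^{(1)},\ldots,\EE\xi^{(p)}$. Throughout, the spectral radius of $M$ is less than $1$ and $(X_k)$ is stationary. Primitivity of $M$ is not needed. We use one of two moment conditions:
\begin{itemize}
\item[(E)] $\EE e^{\theta\|\vare\|}+\sum_i\EE e^{\theta\|\xi^{(i)}\|}<\infty$ for some $\theta>0$;
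\item[(M$_q$)] $\EE\|\vare\|^q+\sum_i\EE\|\xi^{(i)}\|^q<\infty$, where $q>2$.
\end{itemize}
Put
\[
 \mu:=(I-M)^{-1}\EE\vare,\qquad
 V:=\var(\vare)+\sum_{i=1}^p\mu_i\var(\xi^{(i)}),\qquad
 A:=(I-M)^{-1}V^{1/2}.
\]
Let $W$ be a zero mean Brownian motion with $\var(W_1)=AA^\top$. For independent copies $X^{(1)},X^{(2)},\ldots$ of $X$, set
\[
 T^{(N)}_t:=\frac1{\sqrt N}\sum_{j=1}^N\sum_{k=1}^{\lfloor t\rfloor}(X^{(j)}_k-\mu),\qquad t\in\RR_+ .
\]
For two processes $Y$ and $Y'$, write $D_n(Y,Y'):=\sup_{0\le t\le n}\|Y_t-Y'_t\|$ and
\begin{align*}
 \dW(Y,Y')&:=\inf\, n^{-1/2}\EE D_n(Y,Y'),\\
 \dP(Y,Y')&:=\inf\,\inf\{x>0:\PP(D_n(Y,Y')>x\sqrt n)\le x\},
\end{align*}
where the outer infima run over all couplings. Both satisfy the triangle inequality, by the gluing lemma. By Brownian scaling and the Strassen--Dudley theorem, $\dW(T^{(N)},W)$ and $\dP(T^{(N)},W)$ are the Wasserstein and L\'evy--Prokhorov distances, for the uniform norm on $[0,1]$, between the two sides of the limit theorem $n^{-1/2}T^{(N)}_{n\,\cdot}\to W$ of \cite{BNP}.

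The sequence $(X_k)$ has the same covariances as the stationary Gaussian autoregression $\cX_k=M\cX_{k-1}+V^{1/2}(\beta_k-\beta_{k-1})$, where $\beta$ is a two-sided standard Brownian motion. This is computed in the proof of \cite[Proposition 2.4]{BNP}, and the computation does not use primitivity. Hence $G_t:=\sum_{k=1}^{\lfloor t\rfloor}\cX_k$ has the same covariances as $T^{(N)}$, for every $N$. Summing the recursion gives
\begin{equation}\label{repr}
 G_t=A\beta_t+\int_\RR\bigl(a(t,s)-a(0,s)\bigr)\,\dd\beta_s,\qquad t\in\RR_+,
\end{equation}
with
\begin{equation}\label{kernel}
 a(t,s)=-A\one_{\{\lfloor t\rfloor<s\le t\}}-M^{\lfloor t\rfloor-\lceil s\rceil+1}A\one_{\{s\le\lfloor t\rfloor\}} .
\end{equation}
For some $\kappa>0$, this kernel satisfies
\begin{equation}\label{cond}
\begin{gathered}
 a(t+1,s+1)=a(t,s),\qquad \|a(t,s)\|\le Ce^{-\kappa|t-s|}\one_{\{s\le\lceil t\rceil\}},\\
 \|a(t,\cdot)-a(t',\cdot)\|_2^2\le C|t-t'|\quad\text{for } t,t'\in[0,1).
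\end{gathered}
\end{equation}

A \emph{test} is a family $\lambda=(\lambda_t)_{t\in\RR_+}$ of vectors in $\RR^p$ with finitely many nonzero members. It is \emph{balanced} if $\sum_t\lambda_t=0$. We write
\[
 |\lambda|:=\sum_t\|\lambda_t\|,\qquad \lambda(Y):=\sum_t\lambda_t^\top Y_t,\qquad
 \Delta(\lambda):=|\sd\lambda(G)-\sd\lambda(W)|,
\]
and define
\begin{equation}\label{constants}
 c:=\sup\{\Delta(\lambda):|\lambda|\le1,\ \lambda\text{ balanced}\},\qquad
 c_0:=\sup\{\Delta(\lambda):|\lambda|\le1\}.
\end{equation}

\begin{Rem}\label{basic}
Changing $\lambda_0$ balances any test without changing $\Delta(\lambda)$, so $c\le c_0\le2c$. By \eqref{repr}, $c\le\sup_t\|a(t,\cdot)\|_2<\infty$. Since the partial sum process $G$ vanishes on $[0,1)$, we also have $c_0\ge\|A\|$ and $c\ge\|A\|/2$.
\end{Rem}

Let $(Z_l)_{l\in\ZZ_+}$ be the branching process without immigration, with the same offspring laws and with $Z_0$ distributed as $\vare$. Let $\Theta$ be the total number of its individuals over all types and generations. We record a standard fact.

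\begin{Lem}\label{progeny}
Under {\rm(E)}, $\EE e^{\theta\Theta}<\infty$ for some $\theta>0$. Under {\rm(M$_q$)}, $\EE\Theta^q<\infty$.
\end{Lem}

The first step is to quantify contemporaneous aggregation alone.

\begin{Pro}\label{space}
Assume {\rm(E)} or {\rm(M$_q$)}. For every $\eta>0$ there is $K$ such that, for all $N,n\in\NN$, some coupling satisfies
\[
 \PP\bigl(D_n(T^{(N)},G)>x\bigr)\le Kne^{-x^2/\eta}+
 \begin{cases}
  K(nN)^Ke^{-x\sqrt N/K}&\text{under {\rm(E)},}\\
  KnN^{1-q/2}x^{-q}&\text{under {\rm(M$_q$)},}
 \end{cases}
 \qquad x>0.
\]
\end{Pro}

The second step concerns temporal aggregation of the Gaussian limit. It holds for a wider class of processes.

\begin{Thm}\label{gauss}
Let $\beta$ be a two-sided standard Brownian motion in $\RR^d$, let $A\in\RR^{p\times d}$ with $AA^\top$ invertible, and let $a:\RR^2\to\RR^{p\times d}$ be any Borel function satisfying \eqref{cond}. Let $G$ be the version of \eqref{repr} that is continuous on each $[k,k+1)$, let $W$ be distributed as $A\beta$, and define $c,c_0$ by \eqref{constants}.

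{\rm(i)} For all $c'>c$ and $c_0'>c_0$, there are a coupling and a constant $K$ such that
\[
 \PP\bigl(D_n(G,W)>x\bigr)\le K\exp\Bigl(-\frac{x^2}{2(c_0')^2}\Bigr)+Kn\exp\Bigl(-\frac{x^2}{2(c')^2}\Bigr),\qquad n\in\NN,\ x>0.
\]

{\rm(ii)} As $n\to\infty$,
\[
 \sqrt{\frac n{\log n}}\,\dW(G,W)\to\sqrt2\,c,\qquad
 \sqrt{\frac n{\log n}}\,\dP(G,W)\to\max\{c_0,\sqrt3\,c\}.
\]
\end{Thm}

Besides \eqref{kernel}, the theorem covers linearly interpolated partial sums of $(\cX_k)$. It also covers the integrated Ornstein--Uhlenbeck process, for which $A=1$ and $a(t,s)=-e^{s-t}\one_{\{s\le t\}}$.

We now return to the branching process, with $c$ and $c_0$ computed from \eqref{kernel}.

\begin{Thm}\label{order}
Assume {\rm(E)} and let $V$ be invertible. There are $C$ and $n_0$ such that, for all $N\in\NN$ and $n\ge n_0$, both $\dW(T^{(N)},W)$ and $\dP(T^{(N)},W)$ lie between $C^{-1}r_{N,n}$ and $Cr_{N,n}$, where
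\[
 r_{N,n}:=\sqrt{\frac{\log n}{n}}+\frac{\log n}{\sqrt{nN}} .
\]
\end{Thm}

\begin{Thm}\label{exact}
Let $V$ be invertible, let $n\to\infty$, and let $N=N_n$. If {\rm(E)} holds and $N/\log n\to\infty$, then
\begin{align}
 \dW(T^{(N)},W)&\sim\sqrt2\,c\,\sqrt{\frac{\log n}{n}},\label{exW}\\
 \dP(T^{(N)},W)&\sim\max\{c_0,\sqrt3\,c\}\sqrt{\frac{\log n}{n}}.\label{exP}
\end{align}
Under {\rm(M$_q$)}, relation \eqref{exW} holds if $N\ge n^{2/(q-2)}$, and \eqref{exP} holds if $N\ge n^{3/(q-2)}$.
\end{Thm}

Two constants occur in \eqref{exP} because the L\'evy--Prokhorov distance sees events of probability about $n^{-1/2}$. Such an event may occur near time $0$, where both paths are pinned. It may also occur at any of $n$ later times, with probability about $n^{-3/2}$ each.

\begin{Rem}
By Theorem \ref{order}, both \eqref{exW} and \eqref{exP} fail under (E) when $N/\log n\to0$. The two exponents under (M$_q$) cannot be lowered either. Take $p=1$, no offspring, and $\PP(\vare>x)\sim x^{-r}$ with $r>q$. For $\eta>0$, the independent jumps of $T^{(N)}$ each exceed $n^\eta$ with probability at least $K^{-1}N^{1-r/2}n^{-\eta r}$. The uniform distance from any continuous path is at least half of the largest jump. Let $N=\lfloor n^\gamma\rfloor$, and take $r-q$ and $\eta$ small. Then \eqref{exW} fails if $0\le\gamma<2/(q-2)$, and \eqref{exP} fails if $0\le\gamma<3/(q-2)$.
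\end{Rem}

\section{A special case: single-type and GINAR processes}\label{SPECIAL}

Let $p=1$, write $m:=M\in[0,1)$ for the offspring mean, and suppose that $\sigma^2:=V/(1-m)^2>0$.

\begin{Pro}\label{single}
If $m\le1/2$, then $c=\sigma/2$ and $c_0=\sigma$. If $m>1/\sqrt2$, then $c>\sigma/2$ and $c_0>\sigma$. As $m\uparrow1$, both $c/\sigma$ and $c_0/\sigma$ have the exact order $(1-m)^{-1/2}$.
\end{Pro}

Thus, for $m\le1/2$ and under the conditions of Theorem \ref{exact},
\[
 \dW(T^{(N)},W)\sim\sigma\sqrt{\frac{\log n}{2n}},\qquad
 \dP(T^{(N)},W)\sim\sigma\sqrt{\frac{\log n}{n}} .
\]
For camps in which each migrant stays with probability $m$ and arrivals are Poisson with mean $\nu$, one has $\sigma^2=\nu(1+m)/(1-m)^2$.

\begin{Rem}
The martingale approximation used in \cite{BNP} suggests driving $G$ and $W$ by the same $\beta$. This gives $\sup_t\|a(t,\cdot)\|_2=\sigma/\sqrt{1-m^2}$ in place of $c$ in \eqref{exW}. For $m\le1/2$, that is at least twice the optimal value.
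\end{Rem}

\begin{Rem}
A subcritical GINAR($p$) process with offspring means $m_1,\ldots,m_p$ is the first coordinate of a $p$-type process, for which $V_{1,1}$ is the only possibly nonzero entry of $V$, see \cite[Section 3]{BNP}. If $V_{1,1}>0$, then Theorems \ref{order} and \ref{exact} hold for this coordinate, with $c$ and $c_0$ computed from scalar tests. Indeed, Proposition \ref{space} does not need $V$ to be invertible. Theorem \ref{gauss} applies to the first rows of $A$ and $a$, since $(AA^\top)_{1,1}=V_{1,1}/(1-\sum_im_i)^2>0$. The lower bound in Theorem \ref{order} uses only the first coordinate.
\end{Rem}

\section{Proofs}\label{PROOFS}

\noindent{\bf Proof of Lemma \ref{progeny}.}
Let $v:=(I-M^\top)^{-1}(1,\ldots,1)^\top$, so that $v_i=1+v^\top\EE\xi^{(i)}>0$. Give weight $v_i$ to each individual of type $i$, and reveal the offspring of the individuals one at a time. After $t\wedge\Theta$ steps, the individuals still waiting have total weight
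\[
 v^\top Z_0-(t\wedge\Theta)+J_t\ge0 .
\]
Here $J$ is a martingale stopped at $\Theta$. Until then, each increment has conditionally the law of one of the variables $v^\top(\xi^{(i)}-\EE\xi^{(i)})$.

Under (E), Chernoff's bound shows that $\PP(\Theta\ge t)\le\PP(v^\top Z_0+J_t\ge t)$ decays exponentially. Under (M$_q$), the Burkholder--Rosenthal inequality gives $\EE|J_t|^q\le C\EE(t\wedge\Theta)^{q/2}$. Hence $y_t:=\EE(t\wedge\Theta)^q$ satisfies $y_t\le C+C\sqrt{y_t}$, and is bounded.
\proofend

\noindent{\bf Proof of Proposition \ref{space}.}
We use the following strong approximation results. Fix a centered law on a Euclidean space. For each $r\ge2$, one can couple $r$ independent vectors having this law with $r$ independent centered Gaussian vectors of the same covariance, so that the largest distance $D$ between their partial sums satisfies
\begin{equation}\label{KMT}
 \EE e^{D/K}\le r^K\qquad\text{or}\qquad \EE D^q\le Kr,
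\end{equation}
with $K$ independent of $r$. The first bound holds if the law has an exponential moment (Zaitsev \cite{Z1}, see also \cite[Theorem 2]{Z2}). The second holds if it has a finite $q$th moment (G\"otze and Zaitsev \cite{GZ}). A singular covariance is handled by restriction to its range.

Grouping individuals by the arrival time of their immigrant ancestors, we may write $X_k=\sum_{i\le k}Z_{i,k-i}$, where $(Z_{i,l})_{l\ge0}$, $i\in\ZZ$, are independent copies of $(Z_l)$. Fix $h\in\NN$. Put $Z^*_{i,l}:=Z_{i,l}$ for $l<h$, and $Z^*_{i,h}:=\sum_{l\ge h}Z_{i,l}$. Then
\begin{equation}\label{split}
 \sum_{k'=1}^kX_{k'}=\sum_{l=0}^h\sum_{i=1-l}^{k-l}Z^*_{i,l}-O_k+O_0,
 \qquad O_k:=\sum_{i\le k-h}\ \sum_{l>k-i}Z_{i,l}.
\end{equation}
The same identity holds for independent centered Gaussian families with the covariances of $(Z_l)$, the series converging in $L^2$. For these, the left-hand side has the law of $G$, and so does the sum of $N$ copies divided by $\sqrt N$.

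The $N$ copies of $X$ provide $N(n+h)$ independent and identically distributed vectors $(Z^*_{i,0},\ldots,Z^*_{i,h})$, $1-h\le i\le n$. Center them, list them in increasing order of $i$, and apply \eqref{KMT}, as Lemma \ref{progeny} permits. Extend the resulting Gaussian vectors to full Gaussian families by their conditional laws. The double sum in \eqref{split} then contributes at most $2(h+1)D/\sqrt N$ to $D_n(T^{(N)},G)$. By Markov's inequality, this contribution has a tail of the required form.

Let $\bar O_k$ be one coordinate of the centered sum of $N$ copies of $O_k$, divided by $\sqrt N$. We have $\|\sum_{l>j}Z_l\|\le\Theta\one_{\{\Theta>j\}}$. Hence, before centering and normalization, the $r$th moments of the independent terms of $\bar O_k$ add up to at most $N\EE(\Theta^{r+1}\one_{\{\Theta>h\}})$.

Under (E), for a small $\theta>0$ and all integers $r\ge2$, this is at most $N(r-2)!\,\theta^{2-r}\delta_h$, where $\delta_h:=\EE(\Theta^3e^{\theta\Theta}\one_{\{\Theta>h\}})$. Bernstein's inequality gives
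\[
 \PP(|\bar O_k|>x)\le2e^{-x^2/(C\delta_h)}+2e^{-x\sqrt N/C}.
\]
Under (M$_q$), we instead use the branching property. Given $Z_{j+1}$, the vector $\sum_{l>j}Z_l$ is a sum of independent total progenies, one for each member of generation $j+1$. They have finite $q$th moments, by the proof of Lemma \ref{progeny}. Minkowski's inequality therefore gives
\[
 \EE\Bigl\|\sum_{l>j}Z_l\Bigr\|^r\le C\EE(v^\top Z_{j+1})^r,\qquad r\in\{2,q\},
\]
with $v$ as in that proof. These moments decay geometrically. Indeed, $M^\top v\le\varrho v$ for some $\varrho\in(0,1)$. Writing $u_j(r):=(\EE(v^\top Z_j)^r)^{1/r}$, we have $u_j(1)\le C\varrho^j$, and Rosenthal's inequality yields
\[
 u_{j+1}(q)\le\varrho\,u_j(q)+Cu_j(q/2)^{1/2}.
\]
The sequence $u_j(q)$ is bounded since $\EE\Theta^q<\infty$. Thus $u_j(q/2)$ decays geometrically by interpolation, and then so does $u_j(q)$. The Fuk--Nagaev inequality now gives
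\[
 \PP(|\bar O_k|>x)\le2e^{-x^2/(C\delta_h)}+CN^{1-q/2}x^{-q},
 \qquad \delta_h:=\sum_{j\ge h}\EE\Bigl\|\sum_{l>j}Z_l\Bigr\|^2 .
\]

In both cases $\delta_h\to0$ as $h\to\infty$, and the Gaussian counterpart of $\bar O_k$ has variance at most $\delta_h$. Choose $h$ large in terms of $\eta$, and sum over the coordinates and over $k=0,\ldots,n$.
\proofend

The proof of Theorem \ref{gauss} rests on two lemmas.

\begin{Lem}\label{ellipsoid}
Let $P$ and $Q$ be linear maps from a finite-dimensional Euclidean space $\cH$ to a normed space. Suppose that the images of the closed unit ball have Hausdorff distance at most $h$. For every $\eta>0$, there are standard Gaussian vectors $U,\widetilde U$ in $\cH$ and a constant $K$ such that
\[
 \|PU-Q\widetilde U\|\le(h+\eta)\max\{\|U\|,\|\widetilde U\|\}+K\qquad\text{almost surely.}
\]
\end{Lem}

\noindent{\bf Proof.}
There are $\theta\in(0,1)$ and Borel maps $F_1,F_2:\cH\to\cH$ with $\|F_ix\|\le\theta\|x\|$ and
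\[
 \|Px-QF_1x\|\le(h+\eta)\|x\|,\qquad \|PF_2x-Qx\|\le(h+\eta)\|x\|.
\]
To obtain them, partition the unit sphere into finitely many small Borel sets, choose one partner in the unit ball for each set, extend by positive homogeneity, and multiply by a number $\theta$ close to $1$.

Let $\gamma$ be the standard Gaussian measure, let $\Pi_i(x,\cdot)$ be the uniform law on the unit ball centered at $F_ix$, and put $B:=\{\|x\|>R\}$. The density of $(\gamma|_B)\Pi_i$ at $y$ is at most
\[
 K\gamma\bigl\{x:\|x\|\ge\max\{R,(\|y\|-1)/\theta\}\bigr\},
\]
with $K$ independent of $R$. Since $\theta<1$, this is smaller than the density of $\gamma$ for all large $\|y\|$, whatever $R$ is. For large $R$ it is smaller everywhere. Fix such an $R$, so that $(\gamma|_B)\Pi_i\le\gamma$ for $i=1,2$.

The maps $\Psi_i(\alpha):=(\gamma-\alpha\Pi_i)|_B$ send the set of measures $0\le\alpha\le\gamma|_B$ into itself. They reverse order and commute with monotone limits. The iterates of $\Psi_2\circ\Psi_1$ starting from $0$ therefore increase to a fixed point $\alpha_1$. Put $\alpha_2:=\Psi_1(\alpha_1)$. The measure
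\[
 \alpha_1(\dd x)\Pi_1(x,\dd y)+\alpha_2(\dd y)\Pi_2(y,\dd x)
\]
has marginals $\alpha_1+\alpha_2\Pi_2$ and $\alpha_2+\alpha_1\Pi_1$. Both equal $\gamma$ on $B$ and are at most $\gamma$ off $B$. The two deficits have equal mass and are carried by $\{\|x\|\le R\}$. Adding any coupling of the deficits gives a coupling of $\gamma$ with itself. The required inequality holds on each of its three parts.
\proofend

From here to the end of the proof of Theorem \ref{gauss}, we work under its assumptions. For a test $\lambda$, put
\[
 g_\lambda(s):=\sum_{t\ge s}\lambda_t,\qquad a_\lambda(s):=\sum_ta(t,s)^\top\lambda_t,\qquad s\in\RR .
\]
If $\lambda$ is balanced, then $\sd\lambda(G)=\|A^\top g_\lambda+a_\lambda\|_2$ and $\sd\lambda(W)=\|A^\top g_\lambda\|_2$. Since $\|g_\lambda\|_\infty\le|\lambda|$ and $\|a_\lambda\|_1+\|a_\lambda\|_2\le C|\lambda|$, the two variances differ by at most $C|\lambda|^2$. As $AA^\top$ is invertible, every balanced $\lambda\ne0$ satisfies
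\begin{equation}\label{three}
 \Delta(\lambda)\le\min\Bigl\{c|\lambda|,\ c_0\sum_{t>0}\|\lambda_t\|,\ \frac{C|\lambda|^2}{\|g_\lambda\|_2}\Bigr\}.
\end{equation}

Fix $\eta\in(0,1)$, put $\delta:=1/\lceil\eta^{-3}\rceil$, and let $L\ge2$ be an integer. For $b\in\ZZ_+$, let $I_b:=((b-1)L\vee0,(b+1)L]$ and
\[
 w_b(s):=\cos\frac{\pi(\lceil s\rceil-bL)}{2L},\qquad s\in I_b .
\]
Outside $I_b$ put $w_b:=0$, except that $w_0:=1$ on $(-\infty,0]$. These are left-continuous step functions with
\begin{equation}\label{windows}
 \sum_{b\ge0}w_b^2=1,\qquad |w_b(s)-w_b(t)|\le\frac{\pi(|s-t|+1)}{2L},\qquad \|w_b\|_2^2=L\quad(b\ge1).
\end{equation}
Let $\Gamma_b:=\delta\NN\cap((b-1)L,(b+2)L]$. For $y\in(\RR^p)^{\Gamma_b}$, define
\[
 \|y\|_{(b)}:=\max_{t\in\Gamma_b}\frac{\|y_t\|}{w_b(t)+\eta}.
\]
Write $k_W(t,s):=A\one_{\{0<s\le t\}}$ and $k_G(t,s):=k_W(t,s)+a(t,s)-a(0,s)$. For $\phi\in L^2(\RR;\RR^d)$, put
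\[
 P_b\phi:=\Bigl(\int k_G(t,s)w_b(s)\phi(s)\,\dd s\Bigr)_{t\in\Gamma_b},\qquad
 Q_b\phi:=\Bigl(\int k_W(t,s)w_b(s)\phi(s)\,\dd s\Bigr)_{t\in\Gamma_b}.
\]
Let $\cE_0:=\{0\}$, and $\cE_b:=\{w_bA^\top v:v\in\RR^p\}$ for $b\ge1$. The space $\cE_b$ and the ranges of the adjoints $P_b^*$ and $Q_b^*$ span a finite-dimensional space. Let $\cH_b$ be the orthogonal complement of $\cE_b$ in it. Finally, put $c_b:=c$ for $b\ge1$.

\begin{Lem}\label{local}
If $L$ is large enough in terms of $\eta$, then for every $b\in\ZZ_+$ the images of the unit ball of $\cH_b$ under $P_b$ and $Q_b$ have Hausdorff distance at most $c_b+\eta$ in the norm $\|\cdot\|_{(b)}$.
\end{Lem}

\noindent{\bf Proof.}
The Hausdorff distance of two compact convex sets is the largest difference of their support functions on the dual unit ball. So write $w=w_b$, and let $\lambda$ be carried by $\Gamma_b$ with $\sum_t(w(t)+\eta)\|\lambda_t\|\le1$. Balance $\lambda$ by an atom at $0$. Then $|\lambda|\le2/\eta$, and the two support functions at $\lambda$ are the $L^2$ distances from $\cE_b$ of
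\[
 w(A^\top g_\lambda+a_\lambda)\qquad\text{and}\qquad wA^\top g_\lambda .
\]
Both functions have norm at most $C\sqrt L/\eta$. By \eqref{windows}, their projections on $\cE_b$ have the form $-wA^\top v$ with $\|v\|\le C/\eta$, where $v=0$ if $b=0$. It therefore suffices to prove, for every such $v$, that
\begin{equation}\label{goal}
 \bigl|\,\|A^\top u+wa_\lambda\|_2-\|A^\top u\|_2\bigr|\le c_b+\eta,
 \qquad\text{where } f:=g_\lambda+v,\quad u:=wf.
\end{equation}

We have $\|f\|_\infty\le C/\eta$. The left-continuous step function $u$ has compact support and vanishes on $(-\infty,0]$. Hence $u=g_{\lambda'}$ for the balanced test
\[
 \lambda'_t:=u(t)-u(t+)=w(t)\lambda_t+\nu_t,\qquad \nu_t:=(w(t)-w(t+))f(t+).
\]
The test $\nu$ is carried by the at most $2L$ integers $k$ with $(k,k+1]\subset I_b$, and $\|\nu_k\|\le\pi\|f(k+)\|/(2L)$. Thus $|\lambda'|\le C/\eta$ and
\[
 \|a_\nu\|_2^2\le\|a_\nu\|_\infty\|a_\nu\|_1\le C\eta^{-2}L^{-1}.
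\]
By \eqref{cond} and \eqref{windows},
\[
 \|wa_\lambda-a_{\lambda'}\|_2\le\sum_t\|\lambda_t\|\,\|(w-w(t))a(t,\cdot)\|_2+\|a_\nu\|_2\le C\eta^{-1}L^{-1/2}.
\]
So the left-hand side of \eqref{goal} is at most $\Delta(\lambda')+C\eta^{-1}L^{-1/2}$.

If $\|u\|_2>L^{1/4}$, the last bound in \eqref{three} gives $\Delta(\lambda')\le C\eta^{-2}L^{-1/4}$.

Suppose that $\|u\|_2\le L^{1/4}$. The part of $I_b$ where $w<L^{-1/8}$ has length at most $CL^{7/8}$, and on the rest $\|f\|\le L^{1/8}\|u\|$. The Cauchy--Schwarz inequality gives $\int_{I_b}\|f\|\le C\eta^{-1}L^{7/8}$. Since $\|f(k+)\|\le\int_k^{k+1}\|f\|+\sum_{k<t<k+1}\|\lambda_t\|$, we obtain
\[
 |\nu|\le\frac{\pi}{2L}\Bigl(\int_{I_b}\|f\|+|\lambda|\Bigr)\le C\eta^{-1}L^{-1/8}.
\]
Now $\sum_{t>0}\|\lambda'_t\|\le1+|\nu|$. For $b\ge1$ we even have $|\lambda'|\le1+|\nu|$, because $w(0)=0$. The first two bounds in \eqref{three} give $\Delta(\lambda')\le c_b(1+|\nu|)$.

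In both cases \eqref{goal} follows for large $L$, uniformly in $b$, $\lambda$ and $v$.
\proofend

\noindent{\bf Proof of Theorem \ref{gauss}.}
(i) Take $L$ as in Lemma \ref{local}. For $\phi\in\cE_b$ we have $\|P_b\phi-Q_b\phi\|_{(b)}\le C\eta^{-1}L^{-1/2}\|\phi\|_2$. Enlarge $L$ so that this is at most $\eta\|\phi\|_2$, and so that $e^{-2\kappa L}\le\delta$.

Independently for each $b\in\ZZ_+$, we construct two white noises $\dd\beta^b$ and $\dd\widetilde\beta^b$. Their components in $\cH_b$ are the vectors $U_b$ and $\widetilde U_b$ given by Lemma \ref{ellipsoid} for $P_b$ and $Q_b$. Their components orthogonal to $\cH_b$ coincide and are independent of $(U_b,\widetilde U_b)$. In particular, they have the same component $\zeta_b$ in $\cE_b$. For $b\ge1$ we use translates of one construction. By \eqref{windows},
\[
 \dd\beta:=\sum_bw_b\,\dd\beta^b\qquad\text{and}\qquad \dd\widetilde\beta:=\sum_bw_b\,\dd\widetilde\beta^b
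\]
define standard Brownian motions. Define $G$ from $\beta$ by \eqref{repr}, and put $W:=A\widetilde\beta$. Then $G_t-W_t=\sum_bE^b_t$, where
\[
 E_t^b:=\int k_G(t,s)w_b(s)\,\dd\beta^b_s-\int k_W(t,s)w_b(s)\,\dd\widetilde\beta^b_s .
\]

On $\Gamma_b$ we have $E^b=P_bU_b-Q_b\widetilde U_b+(P_b-Q_b)\zeta_b$. The two lemmas give
\begin{equation}\label{near}
 \|E_t^b\|\le(c_b+3\eta)(w_b(t)+\eta)\rho_b,\qquad t\in\Gamma_b,
\end{equation}
where $\rho_b:=\max\{\|U_b\|_2,\|\widetilde U_b\|_2,\|\zeta_b\|_2\}+K$. The variables $\rho_b$ are independent, and $\sup_b\EE e^{(1-\eta)\rho_b^2/2}<\infty$.

Next consider the other times $t\in\delta\NN$. If $t\le(b-1)L$, then $E^b_t=0$. If $t>(b+2)L$ and $b\ge1$, the terms containing $k_W$ cancel, because the two noises agree on $\cE_b$. Thus $E_t^b=\int a(t,s)w_b(s)\,\dd\beta^b_s$. If $t>2L$, then
\[
 E^0_t=E^0_{2L}+\int\bigl(a(t,s)-a(2L,s)\bigr)w_0(s)\,\dd\beta^0_s,
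\]
and $\|E^0_{2L}\|\le C\eta\rho_0$ by \eqref{near}. Let $R_t$ be the sum of the stochastic integrals in this paragraph, with $R_t=0$ for $t\le2L$. It is centered Gaussian, and $\EE\|R_t\|^2\le Ce^{-2\kappa L}\le C\delta$.

Each $t$ belongs to at most three of the sets $\Gamma_b$. Put $\rho(t)^2:=\rho_0^2+\sum_{b\ge1:\,t\in\Gamma_b}\rho_b^2$. By \eqref{near}, the Cauchy--Schwarz inequality and $\sum_bw_b(t)^2=1$,
\[
 \|G_t-W_t\|\le(c(t)+C\eta)\rho(t)+\|R_t\|,\qquad t\in\delta\ZZ_+,
\]
where $c(t):=c_0$ for $t\le2L$ and $c(t):=c$ for $t>2L$. Moreover, $\PP(\rho(t)>y)\le Ke^{-(1-\eta)y^2/2}$.

Let $\Omega_t$ be the sum of the oscillations of $G$ and $W$ on $[t,t+\delta)$. On this interval, $\EE\|G_s-G_{s'}\|^2\le C|s-s'|$ by \eqref{cond}, and the same holds for $W$. Dudley's entropy bound and Gaussian concentration, applied to each process separately, give $\PP(\|R_t\|+\Omega_t>y)\le Ce^{-y^2/(C\delta)}$. Splitting $x$ into $(1-\eta)x$ and $\eta x$, and using $\delta\le\eta^3$, we obtain
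\[
 \PP\Bigl(\sup_{t\le s<t+\delta}\|G_s-W_s\|>x\Bigr)
 \le K\exp\Bigl(-\frac{(1-\eta)^3x^2}{2(c(t)+C\eta)^2}\Bigr)+C\exp\Bigl(-\frac{x^2}{C\eta}\Bigr).
\]
Choose $\eta$ small in terms of $c'$ and $c_0'$, and sum over $t\in\delta\ZZ_+\cap[0,n]$. This proves (i).

(ii) Integration of (i) gives $\EE D_n(G,W)\le c'\sqrt{2\log n}+O(1)$. At $x=\max\{c_0',\sqrt3c'\}\sqrt{\log n}$, the bound in (i) is at most $2Kn^{-1/2}$, which is less than $x/\sqrt n$ for large $n$. This proves both upper bounds.

For the lower bounds, take any coupling. Fix a balanced test $\lambda$ with $|\lambda|\le1$ and $\Delta(\lambda)>0$, carried by $[0,r]$ with $r\in\NN$. The sequences $\lambda(G_{k+\cdot})$ and $\lambda(W_{k+\cdot})$, $k\in\ZZ_+$, are each stationary Gaussian with summable covariances. Label them so that their standard deviations satisfy $\sigma_1>\sigma_2$. Let $H_1$ and $H_2$ be their largest absolute values over $0\le k\le n-r$. Then
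\[
 D_n(G,W)\ge H_1-H_2,\qquad \PP(H_2>\sigma_2y)\le2ne^{-y^2/2}.
\]
Let $0<\sigma'<\sigma_1$. Along the multiples of a large integer $\ell$, the covariance matrix of the first sequence dominates $(\sigma')^2I$, by diagonal dominance. Anderson's inequality gives
\[
 \PP(H_1\le\sigma'x)\le(2\Phi(x)-1)^{\lfloor(n-r)/\ell\rfloor},
\]
where $\Phi$ is the standard normal distribution function.

Let $\eta\in(0,1)$. With $x^2=(2-\eta)\log n$ and $y^2=(2+\eta)\log n$, we get $D_n(G,W)>\sigma'x-\sigma_2y$ with probability tending to $1$, uniformly over couplings. With $x^2=(3-\eta)\log n$ and $y^2=3\log n$, the same event has probability at least $n^{-1/2+\eta/2-o(1)}$, which is much larger than $\sqrt{(\log n)/n}$. Let $\eta\downarrow0$ and $\sigma'\uparrow\sigma_1$, and optimize over $\lambda$. This gives the lower bounds with constants $\sqrt2c$ for $\dW$ and $\sqrt3c$ for $\dP$.

Finally, let $\lambda$ be any test with $|\lambda|\le1$ and $\Delta(\lambda)>0$, and use only the shift $k=0$. With $x^2=(1-\eta)\log n$ and $y^2=\log n$, we again have
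\[
 \PP\bigl(D_n(G,W)>\sigma_1x-\sigma_2y\bigr)\ge n^{-1/2+\eta/2-o(1)}.
\]
This gives the lower bound with constant $c_0$ for $\dP$.
\proofend

\noindent{\bf Proof of Theorem \ref{order}.}
Apply Proposition \ref{space} under (E), and put
\[
 x_0:=2\sqrt{\eta\log n}+K(K+1)N^{-1/2}\log(nN).
\]
Then $\PP(D_n(T^{(N)},G)>x_0)\le2K/n$ and $\EE D_n(T^{(N)},G)\le x_0+O(1)$, uniformly in $N$. Since $\log N\le\sqrt N$, for $n\ge2$ we get
\begin{equation}\label{reduce}
 \max\{\dW(T^{(N)},G),\dP(T^{(N)},G)\}\le2\sqrt{\frac{\eta\log n}{n}}+\frac{K}{\sqrt n}+\frac{K\log n}{\sqrt{nN}} .
\end{equation}
The upper bound follows from this with $\eta=1$, Theorem \ref{gauss} and the triangle inequality.

For the lower bound, consider first coordinates only. Put $\sigma^2:=(AA^\top)_{1,1}>0$. We have $\mu_1>0$, since $X_{0,1}$ is nonnegative and has positive variance. Let
\[
 \ell:=\Bigl\lceil\frac{\sigma^2\log n}{4\mu_1^2N}\Bigr\rceil .
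\]
Population sizes are nonnegative, so over an interval $[i\ell,(i+1)\ell)$ the process $T^{(N)}$ can fall by at most
\[
 (\ell-1)\mu_1\sqrt N\le\frac\sigma2\sqrt{\ell\log n}.
\]
The interval $[0,n]$ contains $\lfloor n/\ell\rfloor$ such intervals, and $\ell=O(\log n)$. Independently over each of them, $W$ falls by more than $\sigma\sqrt{\ell\log n}$ with probability $n^{-1/2+o(1)}$. Hence, for large $n$, all $N$ and every coupling,
\[
 \PP\Bigl(D_n(T^{(N)},W)>\frac\sigma4\sqrt{\ell\log n}\Bigr)\ge\frac12 .
\]
The quantity $\sqrt{\ell(\log n)/n}$ is comparable with $r_{N,n}$ and tends to $0$ uniformly in $N$. Both lower bounds follow.
\proofend

\noindent{\bf Proof of Theorem \ref{exact}.}
By Theorem \ref{gauss} and Remark \ref{basic}, it suffices to show that the relevant distance between $T^{(N)}$ and $G$ is $o(\sqrt{(\log n)/n})$. Under (E), this follows from \eqref{reduce}, since $N/\log n\to\infty$ and $\eta$ is arbitrary.

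Assume (M$_q$). If $N\ge n^{2/(q-2)}$, then $nN^{1-q/2}\le1$, and Proposition \ref{space} gives $\EE D_n(T^{(N)},G)\le2\sqrt{\eta\log n}+O(1)$. If $N\ge n^{3/(q-2)}$, then $nN^{1-q/2}\le n^{-1/2}$, and it gives
\[
 \PP\bigl(D_n(T^{(N)},G)>2\sqrt{\eta\log n}\bigr)=O(n^{-1/2}).
\]
Again $\eta$ is arbitrary, and the claims follow.
\proofend

\noindent{\bf Proof of Proposition \ref{single}.}
Dividing $G$ and $W$ by $\sigma$, we may assume $\sigma=1$. Then
\[
 v_k:=\var(G_k)=k-\frac{2m(1-m^k)}{1-m^2},\qquad k\in\NN .
\]
A single atom at $t\uparrow k+1$ shows that $2c\ge c_0\ge\sqrt{k+1}-\sqrt{v_k}$. For $k=1$, the right-hand side exceeds $1$ exactly when $m>1/\sqrt2$. In general it is at least $(k-v_k)/(2\sqrt k)$, which has order $(1-m)^{-1/2}$ for $k=\lceil1/(1-m)\rceil$ and $m\uparrow1$. Remark \ref{basic} gives the matching bound $c\le(1-m^2)^{-1/2}$.

Now let $m\le1/2$, so that $\alpha:=m/(1-m)^2\le2$. By Remark \ref{basic}, it remains to prove $\Delta(\lambda)\le|\lambda|/2$ for every balanced $\lambda$. Put $g:=g_\lambda$ and $x_k:=g(k)$, and write $\|x\|$ for the $\ell^2$ norm. Then $\sd\lambda(W)=\|g\|_2$, and $z:=\sd\lambda(G)$ satisfies
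\begin{equation}\label{spectral}
 z^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\sum_kx_ke^{\mathrm ik\omega}|^2}{1+\alpha|1-e^{\mathrm i\omega}|^2}\,\dd\omega\le\|x\|^2 .
\end{equation}

Let $\bar g:=x_k$ on $(k-\frac12,k+\frac12]$. Matching the positive and negative atoms of $\lambda$ expresses $g$ as a linear combination of indicators of intervals, with absolute coefficients summing to $|\lambda|/2$. For one such indicator, passing to $\bar g$ moves each endpoint by at most $1/2$, so it changes the function by at most $1$ in $L^2$. Hence
\[
 z\le\|x\|=\|\bar g\|_2\le\|g\|_2+|\lambda|/2 .
\]

For the opposite inequality, put $\tau:=\frac12\sum_k|x_{k+1}-x_k|$. The positive increments of $x$ sum to $\tau$ and the negative ones to $-\tau$, so $\sum_k(x_{k+1}-x_k)^2\le2\tau^2$. The Cauchy--Schwarz inequality in \eqref{spectral} gives $\|x\|^4\le z^2(\|x\|^2+4\tau^2)$. Since $\|x\|^2+4\tau^2\le(\sqrt{\|x\|^2+\tau^2}+\tau)^2$, it follows that
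\begin{equation}\label{zlower}
 z\ge\sqrt{\|x\|^2+\tau^2}-\tau .
\end{equation}
Let $y_k:=\max\{|x_k|,|x_{k+1}|\}$ and $h:=\max_k|x_k|$. The sequence $(|x_k|)$ crosses almost every level $r\in(0,h)$ some number $j(r)\ge2$ of times, and $\int_0^hj(r)\,\dd r\le2\tau$. Therefore
\[
 \|y\|^2-\|x\|^2=\frac12\sum_k|x_{k+1}^2-x_k^2|=\int_0^hr\,j(r)\,\dd r\le h^2+h(2\tau-2h)\le\tau^2 .
\]
With \eqref{zlower}, this gives $\|y\|\le z+\tau$. Finally, put $e_k:=\sup_{[k,k+1]}|g|-y_k\ge0$. The variation of $g$ on $[k,k+1]$ is at least $|x_{k+1}-x_k|+2e_k$, and its total variation is $|\lambda|$. Thus
\[
 \|g\|_2\le\|y\|+\sum_ke_k\le z+\tau+\sum_ke_k\le z+|\lambda|/2 .
\]
Hence $c=1/2$, and $1\le c_0\le2c$ gives $c_0=1$.
\proofend

\end{document}
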